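\documentclass[a4paper,10pt]{amsart}
\usepackage{amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}

\begin{document}

\title[How far can one cheater move a reputation?]{How Far Can One Cheater Move a Reputation?\\ A Sharp Threshold for Iterative Filtering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the iterative filter of de Kerchove and Van Dooren, ratings lie in
$[0,1]$ and a rater with mean square deviation $d$ from the reputations
has weight $c-d$. For every $c>1$ we compute the largest displacement of
a reputation that a vanishing share of cheaters can cause, in the worst
case over all sizes, ratings and sparsity patterns. It is zero exactly
when $c\ge125/108$. Below this value it is an explicit algebraic function
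of $c$, which tends to the whole rating scale as $c\to1$. A single
cheater comes arbitrarily close to it, on an item that he has not rated.
The same function is the worst-case permanent influence of the initial
weights in the dynamical version, when both the ratings and their
pattern may change. Neither effect occurs for full rating matrices. We
also give the corresponding formulas for exponential and regularized
reciprocal weights.
\end{abstract}

\section{Introduction}

A site that collects ratings must expect some of them to be dishonest.
The plain average offers a modest but unconditional guarantee: if
cheaters supply a share $\eps$ of the evaluations of each item, no score
on the scale $[0,1]$ moves by more than $\eps$. Iterative filtering tries
to do better by lowering the weight of raters who disagree with the
current scores. In the method of de Kerchove and Van Dooren \cite{KV07},
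a rater with belief divergence $d$ has weight $c-d$, and lowering $c$
sharpens the discrimination. This feedback also gives the cheater a new
route. By disturbing one item he changes the weights of its honest
raters, who carry the disturbance to their other items. We therefore ask:

\medskip
\noindent\textit{- How far can a vanishing share of cheaters move a reputation?}\\
\textit{- When the ratings keep changing, are the initial weights forgotten?}
\medskip

We answer both questions in the worst case over all sparsity patterns,
for $c>1$, which is the range where the weights are positive whatever
the data. The two answers turn out to be the same. For $c>125/108$ a
share $\eps$ of cheaters moves every reputation by $O(\eps)$, whatever
the size of the system, and the initial weights are forgotten
geometrically. At $c=125/108$ the worst displacement is of order
$\eps^{1/3}$. For $1<c<125/108$ its limit as $\eps\to0$ is
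\begin{equation}\label{eq_main}
\Delta(c)=\frac{x^3-1}{x^3+1},\qquad\text{where $x>1$ solves}\qquad
c=\frac{(x^5-1)^3}{(x^3-1)(x^6-1)^2}.
\end{equation}
Any smaller displacement is produced by one cheater, on a suitable data
set of size polynomial in $1/\eps$. He rates many items, but not the one
that moves. For $1<c\le1.07$ that item can move by more than three stars
on a scale from one to five. The number $\Delta(c)$ is also the supremum
of the lasting effect of the initial weights in the dynamical version of
\cite{KV07}, provided that the pattern may change along with the ratings.

Iterative filtering goes back to \cite{LMZY,YZLM}. The second of these
papers already asks for the largest distortion that one cheater can
create, and studies it, mainly by simulation, when he inflates one rating
in a community where everybody rates everybody. The papers
\cite{KV07,KV10} give convergence and uniqueness results for the affine
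weights, and support their robustness by experiments. Sufficient
contraction conditions for related schemes appear in \cite{LYHC,SRBC}.
The theoretical analysis of bribery in \cite{SRBC} keeps the weights
frozen, which removes the effect studied here. A collusion attack in
which several raters act directly on the aggregate is described in
\cite{RIBJ}. We know of no earlier determination of the worst-case
displacement, or of the threshold for forgetting. Our results concern
the iterates themselves. They do not use convergence, and they pass to
the limit whenever it exists. In particular the cascades below occur for
parameters covered by the uniqueness statement of \cite{KV07}.

Several ideas are borrowed. The worst-case displacement is an analogue
of Huber's maximum bias \cite{Hub}. The metrics of Thompson and Hilbert
are standard tools for positive maps \cite{LN}. Matching a contraction
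estimate in log-odds with a gadget that saturates it is familiar from
spin systems \cite{Wei,Sly}. What is specific here is the exact gain of
one filtering step, and a rating matrix that realizes it repeatedly.

Section \ref{sec_method} describes the model, the gain and that matrix.
Section \ref{sec_rob} derives the results, first for a general trust
function and then for the three functions proposed in \cite{KV07}.
Section \ref{sec_conc} lists what remains open.

\section{The iterative method}\label{sec_method}

We use the following notation.

\begin{center}
\begin{tabular}{|r||l|}
\hline
$n$, $m$, $m_i$ & numbers of raters, of items, and of items rated by $i$\\
$i\to j$, $E_{ij}$ & rater $i$ evaluates item $j$, with the rating $E_{ij}\in[0,1]$\\
$g$, $\phi$ & the trust function, and $\phi=-\log g$\\
$K$, $Y$ & $K=g(0)/g(1)$ and $Y=\log K$\\
$\Omega$ & the set $[g(1),g(0)]^n$ of weight vectors\\
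$D(w,\tilde w)$ & Thompson's distance $\max_i|\log(w_i/\tilde w_i)|$\\
$\sigma(\xi)$ & the logistic function $1/(1+e^{-\xi})$\\
\hline
\end{tabular}
\end{center}

Throughout, $g$ is positive and $C^1$ on $[0,1]$, with $g'<0$. Thus
$0<\phi'_{\min}\le\phi'\le\phi'_{\max}$. Every rater gives, and every
item receives, at least one evaluation.

\subsection{The model}

For positive weights $w$ put
\[
r_j(w)=\frac{\sum_{i\to j}w_iE_{ij}}{\sum_{i\to j}w_i},\qquad
d_i(w)=\frac1{m_i}\sum_{j:\,i\to j}(E_{ij}-r_j(w))^2,\qquad
G(w)_i=g(d_i(w)).
\]
The algorithm starts from the equal weights $w_i[0]=g(0)$ and computes
$r[t]=r(w[t])$ and $w[t+1]=G(w[t])$. All its weights lie in $\Omega$.

An \emph{$\eps$-attack} adds new raters, the cheaters, who give arbitrary
ratings but form at most a share $\eps$ of the raters of each item. Let
$\tilde r[t]$ be the reputations under attack. The \emph{displacement}
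$B(\eps)$ is the supremum of $\|\tilde r[t]-r[t]\|_\infty$ over all
rating matrices, all $\eps$-attacks and all $t$.

In the dynamical version the rating matrix, with its pattern, is replaced
after every $\nu$ iterations, and the weights are carried over. The
\emph{memory} $\Gamma_\nu$ is the supremum of
$\limsup_t\|\tilde r[t]-r[t]\|_\infty$, where $r$ and $\tilde r$ now come
from the same sequence of matrices and any two initial vectors in $\Omega$.

\subsection{The gain of one iteration}

Suppose that the log-odds of a reputation change from $\theta-y$ to
$\theta+y$. The log-weight of a rater whose only evaluation is a rating
$a$ of this item then falls by
\[
f_{a,\theta}(y)=\phi\big((\sigma(\theta+y)-a)^2\big)-\phi\big((\sigma(\theta-y)-a)^2\big).
\]
For $y\ge0$ define the \emph{gain} $f(y)$ as the supremum of
$f_{a,\theta}(y)$ over $a\in[0,1]$ and $\theta\in\R$. Clearly $f\le Y$.
Define also
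\[
\kappa=\max_{0\le s\le1}4s\,\mu(s)\,\phi'(s^2),\qquad
\mu(s)=\begin{cases}1/4,&s\le1/2,\\ s(1-s),&s\ge1/2.\end{cases}
\]
To compute $f$, fix $y$ and let $P(r)=e^{2y}r/(1-r+e^{2y}r)$, so that
$P(\sigma(\xi))=\sigma(\xi+2y)$. The concave function $P(r)-r$ has its
maximum $\tau=\tanh(y/2)$ at $r=\sigma(-y)$. Put
\[
h(s)=s+\max_{s\le r\le1}(P(r)-r)=
\begin{cases}s+\tau,&s\le\sigma(-y),\\P(s),&s\ge\sigma(-y).\end{cases}
\]
This is an increasing concave $C^1$ map of $[0,1]$ into itself.

\begin{lem}\label{lem_gain}
We have
\begin{equation}\label{eq_f}
f(y)=\max_{0\le s\le1}\big[\phi(h(s)^2)-\phi(s^2)\big]\le\kappa y,
\end{equation}
and $f$ is continuous and nondecreasing. For every rating matrix,
$D(w,\tilde w)\le y$ implies
\[
\|r(w)-r(\tilde w)\|_\infty\le\tanh(y/2),\qquad D(G(w),G(\tilde w))\le f(y).
\]
\end{lem}

\begin{proof}
Call $r,\tilde r\in[0,1]$ close if $\tilde r\le P(r)$ and
$1-\tilde r\le P(1-r)$. This symmetric relation says that their odds
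differ by a factor of at most $e^{2y}$. It implies
$|r-\tilde r|\le\tau$, and also
\begin{equation}\label{eq_h}
|\tilde r-a|\le h(|r-a|)\qquad\text{for all }a\in[0,1].
\end{equation}
To see this, reflect the scale if necessary so that $\tilde r\ge a$, and
put $s=|r-a|$. If $a+s\le1$, then $\tilde r-a\le P(a+s)-a\le h(s)$.
Otherwise $\tilde r-a\le1-a<s\le h(s)$.

Since $\sigma(\theta-y)$ and $\sigma(\theta+y)$ are close, $f(y)$ is at
most the maximum in \eqref{eq_f}. Conversely, the bracket equals
$f_{a,\theta}(y)$ with $(a,\theta)=(\sigma(-y)-s,0)$ if $s\le\sigma(-y)$,
and with $a=0$, $\sigma(\theta-y)=s$ if $\sigma(-y)\le s<1$. It vanishes
for $s=1$. This proves the equality. Continuity and monotonicity in $y$
follow from those of $h$. Next, writing $\sigma=\sigma(\xi)$,
\[
f_{a,\theta}(y)=\int_{\theta-y}^{\theta+y}2(\sigma-a)\,\sigma(1-\sigma)\,\phi'((\sigma-a)^2)\,d\xi .
\]
Where $s=\sigma-a$ is nonnegative we have $\sigma\ge s$, hence
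$\sigma(1-\sigma)\le\mu(s)$. So the integrand is at most $\kappa/2$, and
$f(y)\le\kappa y$.

Let $D(w,\tilde w)\le y$. Each of the sums $\sum_{i\to j}w_iE_{ij}$ and
$\sum_{i\to j}w_i(1-E_{ij})$ changes by a factor in $[e^{-y},e^y]$, so
$r_j(w)$ and $r_j(\tilde w)$ are close. The function
$d\mapsto h(\sqrt d)^2$ is concave: at $d=s^2$ its derivative is
$h'(s)\cdot h(s)/s$, a product of nonnegative nonincreasing functions.
By \eqref{eq_h} and Jensen's inequality,
$d_i(\tilde w)\le h(\sqrt{d_i(w)})^2$. Therefore
$\phi(d_i(\tilde w))-\phi(d_i(w))\le f(y)$, and the same holds with $w$
and $\tilde w$ exchanged.
\end{proof}

\subsection{The cascade}

We now build a fixed rating matrix that nearly realizes these gains one
after another. A \emph{stage} is a pair $S=(a,\theta)$ such that either
$a=0$ and $e^\theta$ is rational, or $\theta=0$ and $0\le a<1/2$. We write
$e^\theta=p/q$ in lowest terms, and $f_S=f_{a,\theta}$.

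Put $b^\pm=\sigma(\theta\mp y)-a$, so that
$f_S(y)=\phi((b^-)^2)-\phi((b^+)^2)$. For $0\le y\le Y$ we have $b^->0$,
the sum $b^-+b^+$ is bounded below by a positive constant, and so is
$(b^--b^+)/y$ for $y>0$. Hence there is $C_S>0$ such that
\begin{equation}\label{eq_pos}
b^--b^+\ge C_Sy,\qquad f_S(y)\ge C_Sy\qquad(0\le y\le Y).
\end{equation}

A level $z\in(0,Y]$ is \emph{sustained} if $\min_{[z,Y]}f_S>z$ for some
stage $S$. If $\kappa>1$, some stage has $f_S'(0)>1$. Indeed, let $s$
attain the maximum that defines $\kappa$. Take $S=(1/2-s,0)$ if
$s\le1/2$, and otherwise take $a=0$ and $\sigma(\theta)$ rational and
close to $s$. Together with \eqref{eq_pos}, this gives $\rho>1$ such that
\begin{equation}\label{eq_small}
\min_{[z,Y]}f_S\ge\rho z\qquad\text{for all sufficiently small }z>0 .
\end{equation}

Fix a finite set $\mathcal S$ of stages and an integer $M$, and put
$N=M\max_{\mathcal S}(p+q)$. The \emph{cascade} with stages
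$S_1,\dots,S_L\in\mathcal S$ has layers $0,\dots,L$. Layer $k$ consists of
two classes $R_k^+$ and $R_k^-$ of $N$ raters each, numbered modulo $N$.
The items are as follows.
\begin{itemize}
\item[\textbf{(i)}] For $1\le k\le L$ and each sign, there are
$M^{2(L-k+1)}$ identical blocks of $N$ items of type $(k,\pm)$. With
$a,p,q$ taken from $S_k$, item $\ell$ of a block is rated
\begin{itemize}
\item[] $1$ by the members $\ell+1,\dots,\ell+pM$ of $R_{k-1}^\mp$,
\item[] $0$ by the members $\ell+1,\dots,\ell+qM$ of $R_{k-1}^\pm$,
\item[] $a$ by the member $\ell$ of $R_k^\pm$.
\end{itemize}
\item[\textbf{(ii)}] Each layer $k$ has one \emph{probe} item, rated $1$
by all of $R_k^+$ and $0$ by all of $R_k^-$.
\end{itemize}
Thus the items of stage $k$ are decided mostly by layer $k-1$, while they
account for all but a share $O(1/M)$ of the evaluations given by layer $k$.

Weights that are constant on each class remain so under $G$. For such
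weights, the \emph{imbalance} $y_k\in[-Y,Y]$ is the logarithm of the
weight of $R_k^+$ divided by that of $R_k^-$. The probe of layer $k$ has
reputation $\sigma(y_k)$. A prime on $y_k$ denotes its value after one
iteration.

\begin{lem}\label{lem_casc}
Let $0<\eta<1$, and let $M$ be large enough in terms of $g$, $\mathcal S$
and $\eta$ only. If $w\in\Omega$ is constant on classes and all
$y_k\ge0$, then
\[
y_0'\ge0,\qquad y_k'\ge(1-\eta)f_{S_k}(y_{k-1})\quad(1\le k\le L).
\]
The same holds with every imbalance replaced by its negative.
\end{lem}

\begin{proof}
Fix $k\ge1$. Let $w^\pm$ and $v^\pm$ be the weights in the layers $k-1$
and $k$, and put $y=y_{k-1}$. The reputation $r^\pm$ of the items of type
$(k,\pm)$ satisfies
\[
r^\pm-a=(1-\lambda^\pm)b^\pm,\qquad
\lambda^\pm=\frac{v^\pm}{M(pw^\mp+qw^\pm)+v^\pm}\le\frac KM .
\]
From $v^+\ge v^-$ and $pw^-+qw^+\le e^y(pw^++qw^-)$ we get
$\lambda^+\ge e^{-y}\lambda^-$, hence
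\begin{equation}\label{eq_lam}
\lambda^--\lambda^+\le Ky/M .
\end{equation}
For large $M$, \eqref{eq_pos} and \eqref{eq_lam} give
\[
r^--r^+=(1-\lambda^+)(b^--b^+)-(\lambda^--\lambda^+)b^-\ge0 .
\]
So $r^+\le r^-$ at every stage.

For $k\ge0$, let $\bar d_k^\pm$ be the mean square deviation of a member
of $R_k^\pm$ on his probe and on the items of stage $k+1$, if any. At that
stage, a member of $R_k^+$ gives his zeros to items of reputation $r^+$
and his ones to items of reputation $r^-$. A member of $R_k^-$ does the
opposite, with the same multiplicities. Since $r^+\le r^-$ and
$\sigma(y_k)\ge1/2$, we obtain $\bar d_k^+\le\bar d_k^-$. For $k=0$ this
says that $y_0'\ge0$.

For $k\ge1$ the two belief divergences in layer $k$ are
\[
d^\pm=(1-\beta)(1-\lambda^\pm)^2(b^\pm)^2+\beta\bar d_k^\pm,
\qquad 0\le\beta\le\max_{\mathcal S}(p+q+1)/M .
\]
Let $J(\xi)=(1-\beta)(1-\lambda^-)^2\xi+\beta\bar d_k^-$, which maps
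$[0,1]$ into itself. Then $d^-=J((b^-)^2)$, and \eqref{eq_lam} gives
$d^+\le J((b^+)^2)+2Ky/M$. Hence
\[
y_k'=\phi(d^-)-\phi(d^+)\ge
\int_{(b^+)^2}^{(b^-)^2}(\phi\circ J)'(\xi)\,d\xi-\frac{2K\phi'_{\max}}M\,y .
\]
As $M\to\infty$, $(\phi\circ J)'$ tends to $\phi'$ uniformly in all the
variables, so the integral is eventually at least $(1-\eta/2)f_{S_k}(y)$.
By \eqref{eq_pos} the last term is eventually at most
$(\eta/2)f_{S_k}(y)$. Finally, exchanging the two signs maps the cascade
to itself, up to a reflection of the probes that changes no divergence.
\end{proof}

\section{Robustness and memory}\label{sec_rob}

\subsection{Robustness against cheaters}

\begin{thm}\label{thm_cheat}
\textbf{(a)} If $z\ge0$ and $f(z)+2K\phi'_{\max}\eps\le z$, then
$B(\eps)\le\tanh(z/2)+K\eps$.

\textbf{(b)} Suppose that $\kappa>1$ and that every level in $(0,z]$ is
sustained. There is $C=C(g,z)$ with the following property. For each
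$\eps\in(0,1/2)$ there are a rating matrix with at most $\eps^{-C}$
evaluations, an $\eps$-attack by one cheater, and an item $j$ that he
does not rate, such that
\[
\tilde r_j[t]-r_j[t]\ge\tanh(z/2)\qquad\text{for all }t\ge C\log(1/\eps).
\]
\end{thm}

\begin{proof}
(a) Let $\tilde w[t]$ be the weights of the honest raters under attack,
and let the maps $r(\cdot)$ and $G$ refer to the honest matrix. The
cheaters hold at most a share $K\eps$ of the weight on any item. Hence
$\|\tilde r[t]-r(\tilde w[t])\|_\infty\le K\eps$, and so
\begin{equation}\label{eq_pert}
D\big(\tilde w[t+1],G(\tilde w[t])\big)\le2K\phi'_{\max}\eps .
\end{equation}
By Lemma \ref{lem_gain} and induction, $D(w[t],\tilde w[t])\le z$ for all
$t$. The same lemma then gives the bound.

(b) For each stage, $y^{-1}\min_{[y,Y]}f_S$ is continuous in $y>0$. By
\eqref{eq_small} and compactness, there are a finite set $\mathcal S$ and
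$\rho>1$ such that every $y\in(0,z]$ has a stage $S\in\mathcal S$ with
$\min_{[y,Y]}f_S\ge\rho y$. Choose $\eta$ with $\rho_1=(1-\eta)\rho>1$,
and then $M$ as in Lemma \ref{lem_casc}. None of these depends on $\eps$.
Put
\[
Q=\lceil\max(K,1/\eps)\rceil,\qquad \gamma=\frac1{2K(Q+2)},\qquad
z_k=\min\big(z,\ \rho_1^k\,\gamma\phi'_{\min}/8\big).
\]
Take the first $L\ge1$ with $z_L=z$, so that $L=O(\log(1/\eps))$. Build
the cascade whose stages satisfy
$\min_{[z_{k-1},Y]}f_{S_k}\ge\rho z_{k-1}$.

Now give each member of $R_0^\pm$ his own $M^{2L+2}$ further items, of
type $(0,\pm)$, which he rates $0$. For large $M$ they make up at least
half of his evaluations. Add $Q$ honest raters, each of whom gives $1$ to
all items of type $(0,+)$ and $1-\gamma$ to all items of type $(0,-)$.
The total number of evaluations is $O(QM^{2L+2})=\eps^{-O(1)}$. The
cheater gives $0$ to all items of type $(0,+)$, on which his share is
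$1/(Q+2)<\eps$.

The $Q$ added raters always have a common weight $\alpha$. Let $v^\pm$ be
the weights in layer $0$, let $r^\pm$ be the reputations of type
$(0,\pm)$, and put $u=Q\alpha/(Q\alpha+v^-)\ge1/2$. Then
$r^-=(1-\gamma)u$.

Suppose that the cheater is present, with weight $\chi$, and that all
$y_k\ge0$. Since $v^+\ge v^-$,
\[
r^+\le\frac{Q\alpha}{Q\alpha+v^-+\chi}\le(1-2\gamma)u,
\qquad\text{so}\qquad (r^-)^2-(r^+)^2\ge\gamma/4 .
\]
On the other evaluations of layer $0$ we still have
$\bar d_0^+\le\bar d_0^-$. Thus $y_0'\ge\gamma\phi'_{\min}/8\ge z_0$. The
inequalities of Lemma \ref{lem_casc} for $k\ge1$ are unaffected by the new
items. All imbalances start at zero, so by induction they stay
nonnegative, and $y_k[t]\ge z_k$ for $t>k$.

Suppose instead that the cheater is absent and all $y_k\le0$. Then
$r^+\ge u$, so $(r^+)^2-(r^-)^2\ge\gamma/4$. The same induction gives
$y_k[t]\le-z_k$ for $t>k$. Hence, for $t>L$, the cheater raises the last
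probe by at least $\sigma(z)-\sigma(-z)=\tanh(z/2)$.
\end{proof}

\subsection{Dynamical evaluations}

\begin{thm}\label{thm_mem}
\textbf{(a)} For any sequence of rating matrices and any two initial
vectors in $\Omega$, we have
$\|\tilde r[t]-r[t]\|_\infty\le\tanh(f^{t}(Y)/2)$, where $f^t$ is the
$t$-th iterate of $f$.

\textbf{(b)} Let $z$ be sustained and $\nu\ge1$. There are two rating
matrices, one a row permutation of the other, and two initial vectors in
$\Omega$ with the following property. When the matrices are used in turn
for $\nu$ iterations each,
$\|\tilde r[t]-r[t]\|_\infty\ge\tanh(z/2)$ for all $t$.
\end{thm}

\begin{proof}
Part (a) follows from Lemma \ref{lem_gain}, since $\Omega$ has diameter $Y$.

For (b), choose $S$ and $\eta$ with $(1-\eta)\min_{[z,Y]}f_S\ge z$. The
first matrix is the cascade with $L=\nu$ stages equal to $S$. The second
is obtained by exchanging the roles of $R_k^\pm$ and $R_{L-k}^\pm$. Start
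with weight $g(0)$ on all classes $R_k^+$ and $g(1)$ on all classes
$R_k^-$. By Lemma \ref{lem_casc} the imbalances stay nonnegative. If the
layer acting as layer $0$ has imbalance at least $z$ when a matrix comes
into use, then so does the layer acting as layer $k$ after $k$
iterations. After $\nu$ iterations this is the last layer, which is layer
$0$ of the next matrix. So at every time some layer has imbalance at
least $z$. The opposite initial vector produces the opposite imbalances,
and the probe of that layer separates the two runs.
\end{proof}

The two theorems match. Call $y^*\ge0$ a \emph{critical level} if
$f(y)<y$ for all $y>y^*$, every level in $(0,y^*)$ is sustained, and
either $y^*=0$ or $\kappa>1$.

\begin{cor}\label{cor_kappa}
Let $\nu\ge1$.
\begin{itemize}
\item[\textbf{(a)}] If $\kappa<1$, then
$B(\eps)\le K\eps\,\big(1+\phi'_{\max}/(1-\kappa)\big)$, and the initial
weights affect $r[t]$ by at most $Y\kappa^t/2$.
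\item[\textbf{(b)}] If $\kappa>1$, then $\inf_{\eps>0}B(\eps)>0$ and
$\Gamma_\nu>0$.
\item[\textbf{(c)}] If $y^*$ is a critical level, then
$\lim_{\eps\to0}B(\eps)=\Gamma_\nu=\tanh(y^*/2)$.
\end{itemize}
\end{cor}

\begin{proof}
For (a), use $f(y)\le\kappa y$ and take
$z=2K\phi'_{\max}\eps/(1-\kappa)$. For (b), all small levels are sustained
by \eqref{eq_small}. For (c), any $z>y^*$ satisfies the condition of
Theorem \ref{thm_cheat}(a) when $\eps$ is small, and $f^t(Y)$ decreases to
a fixed point of $f$, which is at most $y^*$. The lower bounds follow from
part (b) of the two theorems as $z\uparrow y^*$.
\end{proof}

\subsection{The affine trust function}

Put $c_*=125/108$. Define $\Delta(c)$ by \eqref{eq_main} for $1<c<c_*$,
and let $\Delta(c)=0$ for $c\ge c_*$.

\begin{thm}\label{thm_aff}
Let $g(d)=c-d$ with $c>1$. For $c<c_*$ the equation in \eqref{eq_main}
has exactly one solution $x>1$. For every $\nu\ge1$,
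\[
\lim_{\eps\to0}B(\eps)=\Gamma_\nu=\Delta(c).
\]
Every displacement below $\Delta(c)$ is achieved by one cheater, in the
sense of Theorem \ref{thm_cheat}(b). For $c>c_*$ we have
$\kappa\le c_*/c<1$, so Corollary \ref{cor_kappa}(a) applies.
\end{thm}

\begin{proof}
The function $s\mapsto\phi(s^2)$ is convex. So the bracket in
\eqref{eq_f} is nondecreasing for $s\le\sigma(-y)$, and only $a=0$ is
needed:
\begin{equation}\label{eq_psi}
f(y)=\sup_\theta f_{0,\theta}(y),\qquad
f_{0,\theta}(y)=\frac12\int_{\theta-y}^{\theta+y}\psi(\sigma(\xi))\,d\xi,\qquad
\psi(s)=\frac{4s^2(1-s)}{c-s^2}.
\end{equation}
On $(0,1)$, $\psi'$ has the sign of $s^3-3cs+2c$, which decreases
strictly from $2c$ to $1-c$. Thus $\psi\circ\sigma$ rises strictly and
then falls strictly, and it tends to zero at $\pm\infty$. The best
interval in \eqref{eq_psi} is therefore the unique one of length $2y$ with
equal values at its ends. It is a superlevel set, and $f(y)/y$ is the mean
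of $\psi\circ\sigma$ on it. Hence $f(y)/y$ decreases strictly from
$\max\psi$ to $0$.

For $s\ge1/2$ the expression that defines $\kappa$ equals $\psi(s)$. For
$s\le1/2$ it increases with $s$ and is at least $\psi(s)$. So
$\kappa=\max\psi$. The identity
\begin{equation}\label{eq_id}
(c-s^2)(1-\psi(s))=c-c_*+\frac{(6s-5)^2(12s+5)}{108}
\end{equation}
shows that $\kappa>1$ exactly when $c<c_*$. For $c\ge c_*$ it gives
$\psi(s)\le(c_*-s^2)/(c-s^2)\le c_*/c$, and $y^*=0$ is a critical level.

Let $c<c_*$, and let $y^*$ be the unique positive fixed point of $f$.
Each $f_{0,\theta}$ is increasing, and the admissible $\theta$ are dense,
so every level in $(0,y^*)$ is sustained. Thus $y^*$ is a critical level,
and it remains to compute it.

Write $\sigma(\theta-y)=r$ and $\sigma(\theta+y)=xr$ with $x>1$. The
interval has length $2y$, is the best one, and has gain $y$ exactly when
\[
x\,\frac{1-r}{1-xr}=e^{2y},\qquad
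\frac{1-r}{1-xr}=x^2\,\frac{c-r^2}{c-x^2r^2},\qquad
\frac{c-r^2}{c-x^2r^2}=e^y .
\]
These equations are equivalent to
\[
e^y=x^3,\qquad r=\frac{x^5-1}{x^6-1},\qquad c=r^2\,\frac{x^5-1}{x^3-1}.
\]
For every $x>1$ the middle formula gives $0<r<xr<1$. So the solutions
$x>1$ of \eqref{eq_main} correspond exactly to the positive fixed points
$y=3\log x$. There is one of them, and
$\tanh(y^*/2)=(x^3-1)/(x^3+1)$.
\end{proof}

Since $\psi$ decreases with $c$, so does $\Delta$. The values $x=3/2$, $2$
and $3$ give the following table, and $x\to\infty$ shows that
$\Delta(c)\to1$ as $c\downarrow1$.

\begin{center}
\begin{tabular}{|r||c|c|c|c|}
\hline
$c$ (rounded) & $1.1574$ & $1.1180$ & $1.0723$ & $1.0285$\\
\hline
$\Delta(c)$ & $0$ & $19/35$ & $7/9$ & $13/14$\\
\hline
\end{tabular}
\end{center}

The double root $s=5/6$ in \eqref{eq_id} identifies the weak point of the
filter: a rater who sides with the minority on items split five to one.

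The model of \cite{KV07} also allows a parameter $c_j$ for each item. Our
upper bounds then hold with $c=\min_jc_j>1$. Indeed, item $j$ uses the
weights $w_i+c_j-c$, and adding a nonnegative constant increases neither
$D$ nor the ratio of two extreme weights.

\begin{prop}
For $g(d)=c_*-d$ we have $B(\eps)=\Theta(\eps^{1/3})$ as $\eps\to0$.
\end{prop}

\begin{proof}
By \eqref{eq_id}, $1-\psi(\sigma(\xi))$ lies between two positive
multiples of $\min(1,(\xi-\log5)^2)$. So there are $C_1,C_2>0$ such that,
with $S=(0,\log5)$,
\[
y-C_1y^3\le f_S(y)\le f(y)\le y-C_2y^3\qquad(0\le y\le1).
\]
The upper bound follows from Theorem \ref{thm_cheat}(a) with $z$ a
suitable multiple of $\eps^{1/3}$.

For the lower bound take a cascade with all stages equal to $S$. Without
cheaters its imbalances are zero by symmetry. Add $\lfloor\eps M\rfloor$
cheaters, each of whom gives $0$ to all items of the types $(k,+)$. For
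large $M$ they hold a share of at least $\eps/(8K)$ of the weight on these
items. With the same honest weights and no cheaters, the reputation of
such an item would be at least $1/(2K)$, so they lower its square by at
least $\eps/(32K^3)$. On these items the classes $R^+$ vote only $0$ and
the classes $R^-$ only $1$. Moreover, the type $(k,+)$ makes up at least
half of the evaluations of $R_k^+$. Lemma \ref{lem_casc} therefore
improves to
\[
y_0'\ge0,\qquad y_k'\ge(1-\eta)f_S(y_{k-1})+3C_3\eps,
\]
where $C_3>0$ is an absolute constant. Take $\eta=C_3\eps/Y$ and
$z=(C_3\eps/C_1)^{1/3}$. If $y_{k-1}\ge y$ with $0\le y\le z$, then
$y_k'\ge y+C_3\eps$. In a long enough cascade the last imbalance thus
reaches $z$, and its probe moves by at least $\sigma(z)-1/2$.
\end{proof}

Missing evaluations are essential to the threshold.

\begin{prop}
Let $g(d)=c-d$ with any $c>1$, and suppose that every honest rater
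evaluates every item. Then an $\eps$-attack moves the reputations by
$O(\eps)$. For any sequence of full rating matrices, the initial weights
affect $r[t]$ by $O(c^{-t})$. The constants depend only on $c$.
\end{prop}

\begin{proof}
We use Hilbert's distance
$H(w,\tilde w)=2\min_{\alpha>0}D(\alpha w,\tilde w)$. For a full matrix,
$1-d_i(w)$ is a concave function of $w/\|w\|_1$ with values in $[0,1]$. So
$\Phi_i(w)=\|w\|_1(1-d_i(w))$ is concave, homogeneous and nonnegative,
hence order preserving. Also $\|w\|_1G(w)_i=(c-1)\|w\|_1+\Phi_i(w)$, and
the second term is at most a share $1/c$ of this sum.

Rescale so that $w\le\tilde w\le e^Hw$, and put
$\omega=\|\tilde w\|_1/\|w\|_1\in[1,e^H]$. Then
$\Phi_i(w)\le\Phi_i(\tilde w)\le e^H\Phi_i(w)$, and so
\[
1\le\omega-\frac{\omega-1}c\le\omega\,\frac{G(\tilde w)_i}{G(w)_i}\le\omega+\frac{e^H-\omega}c .
\]
The two bounds on the middle ratio differ by $(e^H-1)/c$. Hence one
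iteration multiplies $e^H-1$ by at most $1/c$. Under attack,
\eqref{eq_pert} adds $O(\eps)$ to $H$ at each step, so $H$ stays $O(\eps)$
for small $\eps$. Both claims follow, since
$\|r(w)-r(\tilde w)\|_\infty\le\tanh(H/4)$ by Lemma \ref{lem_gain}.
\end{proof}

\subsection{Other trust functions}

Two alternatives are suggested at the end of \cite{KV07}.

\begin{prop}
Let $c>0$ and $\nu\ge1$. For both functions below,
$\lim_{\eps\to0}B(\eps)=\Gamma_\nu$, and their value is as follows.
\begin{itemize}
\item[\textbf{(a)}] For $g(d)=e^{-cd}$ it is $0$ if $c\le27/16$. Otherwise
it is $\tanh(\frac34\log x)$, where $x>1$ is the unique solution of
$c=3(x^3-1)^2\log x\,/\,\big(2(x^2-1)^3\big)$.
\item[\textbf{(b)}] For $g(d)=1/(c+d)$ it is $\sqrt{\max(0,1-4c)}$.
\end{itemize}
\end{prop}

\begin{proof}
(a) The proof of Theorem \ref{thm_aff} applies with $\psi(s)=4cs^2(1-s)$,
which rises strictly to $16c/27$ and then falls strictly. The equations
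for a fixed point become $e^{2y}=x^3$, $r=(x^2-1)/(x^3-1)$ and
$y=cr^2(x^2-1)$.

(b) Let $\tau=\tanh(y/2)$ with $y>0$. Since $h(s)\le s+\tau$,
\[
f(y)\le\max_{s\ge0}\log\frac{c+(s+\tau)^2}{c+s^2}=2\operatorname{arsinh}\frac{\tau}{2\sqrt c},
\]
the maximum being at $s(s+\tau)=c$. This is less than $y$ when
$\tau^2>1-4c$. On the other hand, the increasing function
\[
f_{0,0}(y)=\log\frac{4c+(1+\tau)^2}{4c+(1-\tau)^2}
\]
exceeds $y=\log\frac{1+\tau}{1-\tau}$ when $\tau^2<1-4c$. Its slope at
zero is $2/(4c+1)$, which exceeds $1$ when $c<1/4$. Corollary
\ref{cor_kappa}(c) applies.
\end{proof}

No choice of $g$ escapes the conflict between discrimination and
stability.

\begin{cor}
Let $g$ be positive and $C^1$, with $g'<0$. If $B(\eps)\to0$ as
$\eps\to0$, or if $\Gamma_\nu=0$ for some $\nu$, then
\[
g(s^2)\ge e^{-2s}g(0)\qquad(0\le s\le1/2).
\]
The constant $2$ cannot be lowered.
\end{cor}

\begin{proof}
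By Corollary \ref{cor_kappa}(b) we have $\kappa\le1$, so
$\frac d{ds}\phi(s^2)\le2$ on $[0,1/2]$. The functions
$\phi(d)=2(1-\eta)\sqrt{d+\eta}$ with $0<\eta<1$ have $\kappa<1$, and
approach equality as $\eta\to0$.
\end{proof}

On a scale from one to five, a stable filter of this kind must therefore
give a rater who is always two stars off at least $1/e$ of the weight of a
perfect rater.

\section{Conclusion and Future Work}\label{sec_conc}

One scalar map $f$ governs both the influence of cheaters and the memory
of iterative filtering. For the affine weights, $c>125/108$ guarantees a
linear response to cheating and geometric forgetting on every data set,
and this constant cannot be lowered.

Our lower bounds use specially built matrices in which the activity of
the raters is very uneven. They do not say that cascades occur in real
data, and it would be useful to know what degree conditions exclude them.
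The construction of permanent memory changes the sparsity pattern. If the
pattern is frozen and only the values change, $c\ge125/108$ still ensures
forgetting, but we have not determined the exact threshold. Finally, the
range $c\le1$, where the positivity of the weights depends on the data, is
not covered by our analysis.

\end{document}
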